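# A limit law for the knapsack shooting experiment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra, Shim and Steffy observed for $n\le150$ that a few simple facets of the master knapsack polytope absorb most of the shots in the shooting experiment. We analyze the experiment as $n\to\infty$. The coefficient sequence of the facet hit converges in distribution to a random function that increases only by jumps, located at local maxima of a Brownian motion. For each fixed $k\ne2$, the share of shots absorbed by the $1/k$-facets has a positive limit, which exceeds $0.39$ for $k=1$. For every $\varepsilon>0$ there is a $k_0$, independent of $n$, such that with probability at least $1-\varepsilon$ the facet hit is within total variation $\varepsilon$ of a $1/k$-facet with $k\le k_0$.

When no error in the coefficients is allowed, $\exp(O(\sqrt n\log n))$ of the exponentially many facets absorb any fixed fraction, less than one, of the shots. No family of polynomial size absorbs a fraction tending to one. We leave open whether the limiting shares add up to one.

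## 1 Introduction

For $n\ge3$, the *master knapsack problem* $K(n)$ maximizes a linear function $vt$ over the non-negative integer solutions of

$$\sum_{i=1}^n it_i=n .$$

The convex hull of these solutions is the *master knapsack polytope*. Its facets other than the non-negativity constraints are the *knapsack facets*. We write them as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$, and we put $\xi_0=0$. Following Chopra, Shim and Steffy [4], we call $\xi$ a *$1/k$-facet* if $k$ is the least positive integer with

$$\xi_i\in\{0,1/k,\dots,k/k\}\cup\{1/2\}\quad\text{for all } i. \tag{1}$$

The value $k=2$ does not occur. For each fixed $k$ there are polynomially many $1/k$-facets.

A *shot* is a vector $v$ whose entries are absolute values of independent standard normal variables. It *hits* the knapsack facet that maximizes $v\xi$, which is the first one crossed by the ray from the origin through $v$. Shooting was introduced by Kuhn [12]. Gomory, Johnson and Evans [9] applied it to cyclic group polyhedra and found the hits concentrated on a small part of the facets. Hunsaker [10] applied it to $K(n)$, and Fitisone and Zhou [8] computed the corresponding solid angles for cyclic groups directly.

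Shim and Johnson [17] found for $n\le20$ that the 1-facets usually absorb more than half of the shots. Chopra, Shim and Steffy [4] confirmed this for $n\le150$, and found that the $1/k$-facets with $k$ dividing 6 or 8 absorb more than 75%. Further computations appear in [5], and Shim, Chopra and Cao [16] give a worst case analysis of the same facets. These experiments raise the question of whether a few simple facets remain dominant in high dimension. We know of no earlier asymptotic theorem on the knapsack shooting experiment.

We prove that the share of the $1/k$-facets converges to a positive limit. We also prove that, up to a small error, facets with bounded $k$ account for almost every shot. The error is measured in *total variation*,

$$\|\xi-\xi'\|=\sum_{j=1}^n\left|(\xi_j-\xi_{j-1})-(\xi'_j-\xi'_{j-1})\right| .$$

This is a demanding notion of closeness, because two close facets must have their large jumps at exactly the same indices. Any two distinct 1-facets are at the maximum distance 2, and exponentially many facets are at distance $2-o(1)$ from every facet with bounded $k$.

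The proofs rest on two deformations of a facet. Contracting the *indices* toward $n/2$ lets all jumps move independently, and Brownian scaling gives the exact expected cost of the contraction. Expanding the *coefficients* away from $1/2$ lets all constant pieces be perturbed independently. The first deformation shows that the limit is a pure jump function, and the second bounds the number of jumps for finite $n$.

In Section 2, we represent facets by measures. In Section 3, we state the main theorems and bound the number of distinct coefficients of the facet hit. Section 4 analyzes the limiting experiment, and Section 5 transfers the analysis to $K(n)$. Section 6 discusses the spikes observed in [4] and the questions left open, and Section 7 concludes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Standard facts on random walks and Brownian motion are taken from [7, 14].

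## 2 Characterization of facets by their steps

**Theorem 2.1 (Aráoz [2], Hunsaker [10])** *The knapsack facets of $K(n)$ are the extreme points of the polytope $Q_n$ given by*

$$\xi_1=0,\qquad \xi_n=1,\qquad \xi_i+\xi_{n-i}=1,\qquad \xi_i+\xi_j\le\xi_{i+j}\ \text{ for } i+j<n .$$

Every $\xi\in Q_n$ is non-decreasing. Given the equations, the inequalities are equivalent to

$$\xi_i+\xi_j+\xi_l\le1\quad\text{whenever } i+j+l=n. \tag{2}$$

### 2.1 Step measures

A measure or function on $[0,1]$ is *symmetric* if it is invariant under $x\mapsto1-x$. Let $\mathcal M$ be the set of symmetric probability measures whose distribution function $F(x)=\mu(-\infty,x]$ satisfies

$$F(x)+F(y)+F(z)\le1\quad\text{whenever } x,y,z\ge0 \text{ and } x+y+z<1. \tag{3}$$

Apart from their values at jumps, these functions $F$ are the maximal dual-feasible functions of bin packing (see Lueker [13] and Köppe and Wang [11]).

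Symmetry alone gives $F(y)+F(z)\le1$ for $y+z<1$. Hence *it suffices to check (3) when all three values of $F$ are positive*. For a finitely supported measure, it suffices to check triples of atoms.

We identify $\xi\in Q_n$ with the measure that has mass $\xi_j-\xi_{j-1}$ at $j/(n+1)$. By (2) and monotonicity, $Q_n$ is then the set of measures in $\mathcal M$ carried by the grid

$$\Gamma_n=\{j/(n+1):2\le j\le n-1\},$$

and $\|\cdot\|$ is the total variation norm of measures.

Let $\mathcal M_m$ consist of the measures in $\mathcal M$ with at most $m$ support points in $[0,1/2]$, and put $\mathcal M_\infty=\mathcal M$. These sets are weakly compact. Indeed, (3) passes to a weak limit after $x,y,z$ are increased slightly to continuity points.

### 2.2 Facets with few steps

A *step* of $\xi$ is an index $j\le(n+1)/2$ with $\xi_j>\xi_{j-1}$. The number $s(\xi)$ of steps equals the number of distinct coefficients smaller than $1/2$. In particular, a $1/k$-facet has at most $\lceil k/2\rceil$ steps. The 1-facets have a single step, which can be any $j$ with $n/3<j\le(n+1)/2$.

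**Lemma 2.2** *There are at most $n^m(2m+1)^{3m}$ knapsack facets with at most $m$ steps. Each is a $1/k$-facet with $k\le3^m$.*

**Proof.** There are at most $n^m$ choices for the set of steps. Fix a choice with $s$ steps, and let $0=y_0<\dots<y_{s-1}$ be the coefficients below $1/2$. Each $\xi_i$ is a prescribed one of the $2s+1$ expressions $y_q$, $1-y_q$, $1/2$. At an extreme point, $(y_1,\dots,y_{s-1})$ is the unique solution of $s-1$ tight inequalities (2). There are at most $(2s+1)^{3s}$ such systems. Their rows are integral with $\ell_1$-norm at most 3, and their right-hand sides are half-integral. Cramer's rule and Hadamard's inequality give $k\le2\cdot3^{s-1}$. □

**Example 2.3** For $1\le j\le k$, let

$$I_j=\left(\frac{j+1/3}{k+2},\ \frac{j+2/3}{k+2}\right).$$

Let $\nu$ be a symmetric measure with $\nu(I_j)=1/k$ for all $j$. Give it one atom in each $I_j$, except that the middle interval has two atoms when $k$ is odd. This is a perturbation of a staircase function of Fekete and Schepers [6].

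If $F(x)>0$, then $x>(\lceil kF(x)\rceil+1/3)/(k+2)$. This implies (3), so $\nu\in\mathcal M$.

Let $z_j$ be the largest atom in $I_j$. For positive integers with $i+j+l=k$ we have $z_i+z_j+z_l<1$ and

$$F(z_i)+F(z_j)+F(z_l)=1. \tag{4}$$

Together with symmetry, (4) makes $j\mapsto F(z_j)$ additive. It therefore determines $\nu$ among the symmetric probability measures on the same atoms. So $\nu$ is a knapsack facet when its atoms lie in $\Gamma_n$, and it is a $1/k$-facet if $k\ne2$.

For large $n$, take the largest even $k$ with $9(k+2)\le n+1$. Each $I_j$ contains at least two grid points, so we obtain at least $2^{n/18-2}$ facets. Each is at distance at least $2-4m/k$ from every facet with at most $m$ steps.

### 2.3 Slack lemma

For a Borel map $T:[0,1/2]\to[0,1/2]$, let $T\mu$ be the symmetric measure obtained by moving the mass of each pair $\{x,1-x\}$ to $\{T(x),1-T(x)\}$. Part (b) of the next lemma is a familiar truncation from bin packing [6].

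**Lemma 2.4** *Let $1\le m\le\infty$ and $\mu\in\mathcal M_m$. Then $T\mu\in\mathcal M_m$ in each of the following cases:*

*(a) $|T(x)-(1-\theta)x-\theta/2|\le\theta/6$ for all $x$, where $0<\theta<1$;*

*(b) $T(x)=\max(x,b)$, where $0\le b\le1/2$.*

**Proof.** The number of support points in $[0,1/2]$ does not increase. Let $G$ be the distribution function of $T\mu$, and suppose that $x+y+z<1$ with $G$ positive at all three points.

In case (a), mass at any $u\in[0,1]$ moves to a point at least $(1-\theta)u+\theta/3$. Thus $G(x)\le F(x')$ for $x'=(x-\theta/3)/(1-\theta)$, and likewise for $y$ and $z$. The points $x',y',z'$ are non-negative and have sum less than one, so (3) applies.

In case (b), all three points lie in $[b,1-b)$, where $G=F$. □

Take $\theta=6/(n+1)$ and round $(1-\theta)x+\theta/2$ down to the grid. Part (a) shows that

$$\text{every }\mu\in\mathcal M_m\text{ is a weak limit of measures }\nu_n\in Q_n\cap\mathcal M_m. \tag{5}$$

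## 3 Shooting experiment

Let $\xi^n$ be the facet of $K(n)$ hit by a shot. Let $\xi^{n,m}$ be the facet hit by the same shot when only the facets with at most $m$ steps are kept. Both are almost surely unique. Since $Q_n\cap\mathcal M_m$ is a union of faces of $Q_n$, the facet $\xi^{n,m}$ maximizes $v\xi$ over this whole set.

### 3.1 Reduction to a random walk

As noted in [4], only the differences $v_i-v_{n-i}$ matter. For $i<n/2$, let $X_i$ be this difference scaled to variance one. The $X_i$ are independent, identically distributed, symmetric and continuous. Put

$$S_j=S_{n+1-j}=\sum_{j\le i<n/2}X_i\quad\text{for } j\le\frac{n+1}2,\qquad B_n\!\left(\frac j{n+1}\right)=\frac{S_j}{\sqrt{n/2}} .$$

Maximizing $v\xi$ over $Q_n$ is equivalent to maximizing

$$2\sum_{i<n/2}X_i\xi_i=\sum_{j=1}^n(\xi_j-\xi_{j-1})S_j ,$$

that is, to maximizing $\int B_n\,d\nu$ over $\nu\in Q_n$.

Let $W$ be a standard Brownian motion on $[0,\infty)$, and let $B(x)=W(|1-2x|)$. By the theorems of Donsker and Skorokhod, we may couple the experiments so that

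$$\max_{\Gamma_n}|B_n-B|\to0\quad\text{almost surely.} \tag{6}$$

### 3.2 Concentration on $1/k$-facets

The next two theorems are our main results. They are proved in Section 5.

**Theorem 3.1** *We have*

$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ E\,\|\xi^n-\xi^{n,m}\|=0 .$$

*Consequently, for every $\varepsilon>0$ there is a $k_0$ such that, for every $n$, with probability at least $1-\varepsilon$ the facet hit is within total variation $\varepsilon$ of a $1/k$-facet with $k\le k_0$.*

**Theorem 3.2** *(a) Almost surely $\int B\,d\nu$ has a unique maximizer $\mu$ over $\mathcal M$. It is purely atomic, and its atoms are local maxima of $B$. As a random measure, $\xi^n$ converges in distribution to $\mu$ in the weak topology.*

*(b) For each $k\ne2$, the probability that $\xi^n$ is a $1/k$-facet converges to a limit $p_k>0$. Moreover,*

$$p_1\ge\frac2\pi\arcsin\frac1{\sqrt3}>0.39 .$$

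*(c) For every $b>0$ there is an $\varepsilon>0$ such that, for large $n$, every family of at most $n^b$ facets is hit with probability at most $1-\varepsilon$.*

### 3.3 The number of steps of the facet hit

The following result holds for every $n$ and involves no approximation.

**Theorem 3.3** *For all $n$ and $m$,*

$$P(s(\xi^n)>m)\le Ce^{-cm^2/n}.$$

*Hence, for $0<\varepsilon<1$, a family of at most $\exp\big(C\sqrt{n\log(2/\varepsilon)}\,\log n\big)$ facets is hit with probability at least $1-\varepsilon$.*

**Proof.** Let $\xi=\xi^n$ have steps $j_1<\dots<j_s$. For $j<j'$ put

$$D(j,j')=2\max_{j\le i\le j'}S_i-S_j-S_{j'}\ \ge0 .$$

We first show that

$$\sum_{q<s}D(j_q,j_{q+1})\le3\max_jS_j. \tag{7}$$

Let $i_q$ maximize $S_i$ on $[j_q,j_{q+1}]$. Put $\chi_i=-1$ for $j_q\le i<i_q$ and $\chi_i=1$ for $i_q\le i<j_{q+1}$. Put $\chi_i=0$ for the other $i\le n/2$, and extend by $\chi_{n-i}=-\chi_i$. Define

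$$\psi_i=\begin{cases}\xi_i-\frac12+\frac16\chi_i&\text{if }0<\xi_i<1,\\ 0&\text{otherwise.}\end{cases}$$

Then $\psi_{n-i}=-\psi_i$, and $\psi$ is non-decreasing on each interval where $\xi$ is constant.

Consider an inequality (2) that is tight at $\xi$. If its three coefficients are positive, then

$$\psi_i+\psi_j+\psi_l\le1-\tfrac32+\tfrac12=0 .$$

If $\xi_i=0$, then $\xi_j=\xi_{i+j}$, and so $\psi_i+\psi_j+\psi_l=\psi_j-\psi_{i+j}\le0$. Thus $\xi+\eta\psi\in Q_n$ for small $\eta>0$. Optimality gives $\sum_{i<n/2}X_i\psi_i\le0$, which reads

$$\frac16\sum_{q<s}D(j_q,j_{q+1})\le\frac12S_{j_1}-\sum_{i<n/2}X_i\xi_i .$$

The last sum is non-negative, by comparison with the 1-facet that vanishes for all $i<n/2$. This proves (7).

Next let $R$ be a random walk from zero with increments distributed as $X_1$. Let $H$ be its first positive value. Splitting a path at its maximum, and reversing the second piece, gives the classical ladder factorization [7, Chapter XII]

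$$\sum_{\ell\ge0}E\,e^{-\lambda(2\max_{i\le\ell}R_i-R_\ell)}=\Big(\sum_{\ell\ge0}E\big[e^{-\lambda R_\ell};\ R_\ell>R_i\text{ for all }i<\ell\big]\Big)^2=\frac1{(1-Ee^{-\lambda H})^2}.$$

The right-hand side tends to one as $\lambda\to\infty$. Fix $\lambda$ so that the terms with $\ell\ge1$ on the left sum to at most $e^{-2}$.

By independence and Markov's inequality, the expected number of chains $j_1<\dots<j_{m+1}\le(n+1)/2$ with $\sum_qD(j_q,j_{q+1})\le m/\lambda$ is at most $ne^me^{-2m}$. Since $X_1$ is sub-Gaussian, (7) and Doob's inequality give

$$P(s>m)\le ne^{-m}+P\Big(\max_jS_j\ge\frac m{3\lambda}\Big)\le ne^{-m}+e^{-cm^2/n}.$$

This proves the first assertion for $\sqrt n\le m\le n$, and it is trivial for the other $m$. The second assertion follows from Lemma 2.2. □

## 4 Analysis of the limiting experiment

Fix $1\le m\le\infty$, and let

$$V(W)=\max_{\nu\in\mathcal M_m}\int W(|1-2x|)\,d\nu(x).$$

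The point mass at $1/2$ is feasible. Hence $0\le V\le\max_{[0,1]}W$, and $EV<1$.

The maximizer is almost surely unique, by a standard convexity argument. Let $\phi(u)=u^q$ with $q$ a positive integer. The convex function $t\mapsto V(W+t\phi)$ is differentiable outside a countable set. By Fubini's theorem it is almost surely differentiable at some fixed $t$, and by the Cameron–Martin theorem also at $t=0$. Every maximizer $\nu$ supplies the subgradient $\int|1-2x|^q\,d\nu$ at $t=0$. These moments determine a symmetric measure.

We denote the maximizer by $\mu^m$ and write $\mu=\mu^\infty$. Let $\rho^m$ be the distribution of $|1-2x|$ under $\mu^m$.

### 4.1 Scaling lemma

Let $W_r^*(u)=\max\{W(y):y\ge0,\ |y-u|\le r\}$. At a fixed point $u$, the difference $W_r^*(u)-W(u)$ has order $\sqrt r$. Averaged over the optimal measure, it is much smaller.

**Lemma 4.1** *For all $r>0$ and $1\le m\le\infty$,*

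$$E\int(W_r^*-W)\,d\rho^m\le\frac{3r}2 .$$

**Proof.** Put $\lambda=1+3r$ and $\theta=1-1/\lambda$. Then $\widetilde W(u)=\lambda^{-1/2}W(\lambda u)$ is a standard Brownian motion. Let $y(u)$ be the smallest point attaining $W_r^*(u)$, and move the mass of $\rho^m$ at $u$ to $y(u)/\lambda\in[0,1]$. We have

$$|y(u)/\lambda-(1-\theta)u|\le r/\lambda=\theta/3 .$$

In the coordinate $x=(1-u)/2$, this is the condition of Lemma 2.4(a). The new measure is therefore feasible, and

$$\int W_r^*\,d\rho^m\le\sqrt\lambda\,V(\widetilde W).$$

Subtract $V(W)=\int W\,d\rho^m$ and take expectations. The result is at most $(\sqrt\lambda-1)EV\le3r/2$. □

### 4.2 Points under a cusp

Let $g(t)=t^{3/4}$. For $a=1/2,1/4,\dots$, define

$$Z_a=\{u\in[0,1]:\ W(y)\le W(u)+g(|y-u|)\text{ for all }y\ge0\text{ with }|y-u|<a\}.$$

If $u\notin Z_a$, then $W_r^*(u)-W(u)>g(r/2)$ for some $r\in\{a,a/2,a/4,\dots\}$. Summing Markov's inequality over these $r$, Lemma 4.1 gives

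$$E\,\rho^m([0,1]\setminus Z_a)\le Ca^{1/4}\quad\text{for all } m. \tag{8}$$

Abramson and Evans [1] proved the analogue of the next lemma for linear $g$. The survival estimate in its proof goes back to Uchiyama [18], and we derive it by the martingale approach of Novikov [15].

**Lemma 4.2** *Almost surely, each $Z_a$ is a finite set of local maxima of $W$.*

**Proof.** The set $Z_a$ is closed and grows as $a$ decreases. By the law of the iterated logarithm, it does not contain zero. So it suffices to treat $Z_a\cap[a,1]$ for every $a$.

For $x>0$, let $Y_t=x+g(t)-W(t)$. Let $\tau$ be the first zero of $Y$, and let $\tau_0\le\tau$ be the first time $W$ reaches $x$. Optional stopping gives

$$f(t):=E[Y_t;\ \tau>t]=x+\int_0^tg'(s)P(\tau>s)\,ds .$$

Both $\max(Y_t,0)$ and the indicator of $\{\tau>t\}$ are decreasing functions of the path. By the Harris–FKG inequality, $f(t)\ge P(\tau>t)\sqrt{t/2\pi}$. Since $g'(s)/\sqrt s$ is integrable at zero, Gronwall's inequality yields, for $t\le1$,

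$$f(t)\le x(1+Ct^{1/4}),\qquad P(\tau>t)\le Cx/\sqrt t. \tag{9}$$

Let $r\le a/4$. Since $E[Y_r;\ \tau_0>r]\ge E[x-W(r);\ \tau_0>r]=x$, we get

$$E[Y_r;\ \tau_0\le r<\tau]\le Cxr^{1/4}.$$

Apply the Markov property at time $r$, the inequality $g(r+t)-g(r)\le g(t)$, and (9). This gives

$$P(\tau_0\le r,\ \tau>a/2)\le Cxr^{1/4}/\sqrt a. \tag{10}$$

For $\ell<a/2$, cover $[a,1]$ by at most $2/\ell$ intervals $J=[p,p+\ell]$ with $p\ge a$. For each of them put

$$M_J=\max_JW+2g(\ell),\qquad x_-=M_J-W(p),\qquad x_+=M_J-W(p+\ell).$$

The increments of $W$ leftward from $p$ and rightward from $p+\ell$ are independent Brownian motions up to time $a/2$. They are independent of $(x_-,x_+)$, and $E[x_-x_+]\le C\ell$. Define $\tau$ and $\tau_0$ for these two motions, with $x=x_-$ and $x=x_+$ respectively.

If $J$ meets $Z_a$, then $\tau>a/2$ on both sides, because $g(\ell+t)\le g(\ell)+g(t)$. By (9), the expected number of such intervals is at most $C/a$. Letting $\ell\to0$, Fatou's lemma shows that $Z_a\cap[a,1]$ is finite.

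Suppose that some $u\in Z_a\cap[a,1]$ is not a local maximum. Then $W(y)>W(u)$ for some $y$ within distance $r$ of $u$. For all small $\ell$, an interval $J$ containing $u$ has $M_J<W(y)$. This interval has $\tau>a/2$ on both sides and $\tau_0\le r$ on at least one side. By (9) and (10), the expected number of such intervals is at most $Cr^{1/4}/a$. By Fatou's lemma, the same bound holds for the probability that such a $u$ exists. Now let $r\to0$. □

### 4.3 Atoms of the optimal measure

Let $A$ be a continuous symmetric function and let $\nu\in\mathcal M$. We call the pair $(A,\nu)$ *regular* if

1. $A(0)<\max A$;
2. $\nu$ is purely atomic, and its atoms are strict local maxima of $A$ in $(0,1)\setminus\{1/2\}$;
3. no three atoms of $\nu$, with repetitions allowed, have sum one.

**Theorem 4.3** *Almost surely, $(B,\mu^m)$ is regular for all $1\le m\le\infty$. Moreover, $E\|\mu^m-\mu\|\to0$ as $m\to\infty$.*

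**Proof.** Almost surely $W(1)<\max_{[0,1]}W$, which is condition 1. The local maxima of $W$ are strict and countable, and they include neither 0 nor 1. Condition 2 therefore follows from (8) and Lemma 4.2.

A violation of condition 3 is a relation $\pm u_1\pm u_2\pm u_3=1$ among local maxima of $W$. Distinct local maxima are the maximizers of $W$ on disjoint rational intervals. For fixed intervals these maximizers are independent and have densities. Hence each of the countably many possible relations has probability zero.

By (5), the union of the sets $\mathcal M_m$ with $m$ finite is dense in $\mathcal M$. Compactness and uniqueness give $\mu^m\to\mu$ weakly. In particular, $\limsup_m\mu^m\{x\}\le\mu\{x\}$ for every $x$. Now

$$\|\mu^m-\mu\|\le2\rho^m([0,1]\setminus Z_a)+2\sum_{x:\,|1-2x|\in Z_a}\big(\mu^m\{x\}-\mu\{x\}\big)^+ .$$

The last sum is at most one and has finitely many terms, so it tends to zero almost surely and in mean. By (8), $\limsup_mE\|\mu^m-\mu\|\le Ca^{1/4}$ for every $a$. □

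## 5 Convergence of the facet hit

Weak convergence would allow an atom of $\mu$ to be approximated by many small steps of $\xi^n$. We now show that almost all of its mass sits at a single index.

### 5.1 Locking lemma

The following setting is deterministic. Let $A$ be a continuous symmetric function. For $n$ in an infinite set, let $A_n$ be symmetric functions on $\Gamma_n$ that are one-to-one on $\Gamma_n\cap[0,1/2]$ and satisfy $\max_{\Gamma_n}|A_n-A|\to0$.

For a strict local maximum $x\in(0,1)\setminus\{1/2\}$ of $A$, let $x_n$ maximize $A_n$ in a small fixed neighborhood of $x$. Then $x_n\to x$. Two sufficiently small neighborhoods give the same $x_n$ for large $n$.

**Lemma 5.1** *Let $1\le m\le\infty$. Suppose that $\nu$ is the unique maximizer of the integral of $A$ over $\mathcal M_m$, and that $(A,\nu)$ is regular. Let $\nu_n$ be a knapsack facet maximizing the integral of $A_n$ over $Q_n\cap\mathcal M_m$. Then $\nu_n\to\nu$ weakly, and $\nu_n\{x_n\}\to\nu\{x\}$ for every atom $x$ of $\nu$. If $\nu$ has finite support, then for all large $n$,*

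$$\nu_n=\sum_x\nu\{x\}\,\delta_{x_n}. \tag{11}$$

**Proof.** Weak convergence follows from (5), compactness and uniqueness.

When $\nu$ has finite support, let $\nu_n'$ denote the right-hand side of (11). By condition 3, for large $n$, three atoms satisfy $x_n+y_n+z_n<1$ exactly when $x+y+z<1$. Hence $\nu_n'\in Q_n\cap\mathcal M_m$.

*The case $m<\infty$.* By Lemma 2.2, the masses of all the $\nu_n$ have a common denominator. For large $n$, a small neighborhood of each atom $x$ therefore has $\nu_n$-mass exactly $\nu\{x\}$. Unless all this mass is at $x_n$, the measure $\nu_n'$ has a larger objective value. This proves (11).

*The case $m=\infty$.* Let $F$ and $F_n$ be the distribution functions of $\nu$ and $\nu_n$. Fix an atom $x$ and a number $0<\eta<\nu\{x\}/2$. Below, $w$ ranges over $\{x,1-x\}$.

By Lemma 2.4(b) and optimality, $\nu_n$ has no mass to the left of the maximizer of $A_n$ on $\Gamma_n\cap[0,1/2]$. By condition 1, there is a number $b$ with $0<b<\min(x,1-x)$ and $F_n(b)=0$ for large $n$.

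If $y,z\ge b$ and $w+y+z\le1$, then $F(w)+F(y)+F(z)\le1$. When the sum of the points is less than one, this is (3). When it equals one, condition 3 says that $y$ or $z$ is not an atom, and we approach that point from the left. Since $F$ is upper semicontinuous, compactness shows that for all small $r>0$,

$$F(w)+F(y+r)+F(z+r)\le1+\eta/2\quad\text{if } y,z\ge b\text{ and } w+y+z\le1+r. \tag{12}$$

Take $r$ so small that the two windows $N_w=[w-r,w+r]$ are disjoint, lie in $(b,1-b)$, and can be used to define the points $w_n$.

Let $q_n(s)=\min\{y:F_n(y)\ge s\}$, and let $J_w=(F(w-)+\eta,\ F(w)-\eta)$. For large $n$, weak convergence gives

$$q_n(J_w)\subseteq N_w,\qquad F_n(y)\le F(y+r)+\eta/4\ \text{ for all } y .$$

Change $q_n$ to the constant $w_n$ on each $J_w$. Let $\tilde\nu$ be the image of Lebesgue measure on $(0,1)$ under the changed function. It is carried by $\Gamma_n$, and it is symmetric because $J_{1-x}=1-J_x$. Its distribution function $G$ equals $F_n$ outside the windows, and

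$$G(y)\le\max\big(F_n(y),\ F(w)-\eta\big)\quad\text{for } y\in N_w .$$

In particular, $G(b)=0$ and $G(y)\le F(y+r)+\eta/4$ for all $y$.

We check (3) for $G$ at points $y_1,y_2,y_3\ge b$ with sum less than one. There is nothing to prove if $G\le F_n$ at all three points. Otherwise we may assume that $y_1\in N_w$ and $G(y_1)\le F(w)-\eta$. Then $w+y_2+y_3\le1+r$, and (12) gives

$$G(y_1)+G(y_2)+G(y_3)\le F(w)-\eta+F(y_2+r)+F(y_3+r)+\eta/2\le1 .$$

Thus $\tilde\nu\in Q_n$. Since $w_n$ is the unique maximizer of $A_n$ in $N_w$, optimality of $\nu_n$ forces $q_n=w_n$ almost everywhere on $J_w$. Hence $\nu_n\{x_n\}\ge\nu\{x\}-2\eta$ for large $n$. Weak convergence gives $\limsup_n\nu_n\{x_n\}\le\nu\{x\}$, so $\nu_n\{x_n\}\to\nu\{x\}$.

Finally, suppose that $\nu$ has finite support. Then $\|\nu_n-\nu_n'\|\to0$. The coefficients of $\nu_n'$ come from a fixed finite set, so its non-zero slacks in (2) are bounded away from zero. For large $n$, every inequality tight at $\nu_n$ is therefore tight at $\nu_n'$. As $\nu_n$ is an extreme point, $\nu_n=\nu_n'$. □

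### 5.2 Approximation by facets with few steps

**Proof of Theorem 3.1.** Use the coupling (6). By Theorem 4.3, Lemma 5.1 applies almost surely to both $\xi^n$ and $\xi^{n,m}$, with the same points $x_n$. Purely atomic probability measures satisfy

$$\|\nu-\nu'\|=2-2\sum_x\min(\nu\{x\},\nu'\{x\}).$$

Restricting the sum to the points $x_n$ that come from common atoms of $\mu$ and $\mu^m$, we obtain

$$\limsup_n\|\xi^n-\xi^{n,m}\|\le\|\mu-\mu^m\|\quad\text{almost surely.}$$

These distances are bounded by 2, so Fatou's lemma and Theorem 4.3 give the first assertion.

Choose $m$ and $n_0$ with $E\|\xi^n-\xi^{n,m}\|\le\varepsilon^2$ for $n\ge n_0$. For these $n$, Markov's inequality and Lemma 2.2 give the second assertion with $k_0=3^m$. Increase $k_0$ to cover the finitely many facets with $n<n_0$. □

### 5.3 The limiting size of the $1/k$-facets

**Proof of Theorem 3.2.** Part (a) follows from (6), Theorem 4.3 and Lemma 5.1.

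Let $k(\nu)$ be the least $k$ for which all values of the distribution function of $\nu$ lie in the set in (1). Put $k(\nu)=\infty$ if there is no such $k$. If $\mu$ has finite support, then (11) gives $k(\xi^n)=k(\mu)$ for large $n$. If $\mu$ has infinite support, then $s(\xi^n)\to\infty$, and so $k(\xi^n)\to\infty=k(\mu)$. Therefore

$$P(k(\xi^n)=k)\to p_k:=P(k(\mu)=k).$$

Suppose that the maximum of $S_j$ over $j\le(n+1)/2$ is attained at an index $j>n/3$. Then the 1-facet with step $j$ is optimal, even among all probability measures on $\Gamma_n$. The probability of this event tends to the probability that $W$ attains its maximum over $[0,1]$ before time $1/3$. The arcsine law gives the bound on $p_1$.

To prove $p_k>0$, take $\nu$ as in Example 2.3, with generic atoms so that no three have sum one. Choose Lipschitz functions $\phi_j:[0,1]\to[0,1]$ that equal 1 on $[0,z_j]$ and vanish from some point of $I_j$ onward. Put

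$$\Phi=\sum_{\substack{i+j+l=k\\ i,j,l\ge1}}(\phi_i+\phi_j+\phi_l),\qquad A(x)=\Phi(x)+\Phi(1-x)-L\operatorname{dist}(x,\operatorname{supp}\nu)+L',$$

where $L>0$, and $L'$ is chosen so that $A(1/2)=0$.

By (3), each summand of $\Phi$ has integral at most one against every measure in $\mathcal M$, with equality for $\nu$. A maximizer of the integral of $A$ is therefore carried by the atoms of $\nu$ and satisfies (4). So it equals $\nu$. For large $L$, the pair $(A,\nu)$ is regular.

Fix small disjoint neighborhoods of the atoms to define the points $x_n$. There is a $\gamma>0$ such that, for large $n$, almost surely on the event

$$\mathcal E_n=\Big\{\max_{\Gamma_n}|B_n-A|<\gamma\Big\},$$

the facet hit is $\sum_x\nu\{x\}\delta_{x_n}$. Indeed, a sequence of counterexamples with $\gamma\to0$ and $n\to\infty$ would contradict Lemma 5.1. Since Wiener measure has full support,

$$p_k\ge\liminf_nP(\mathcal E_n)\ge P\big(\max|B-A|<\gamma\big)>0 .$$

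This proves (b).

For (c), use the same construction with an even $k>\max(4b,2)$. The $k/2$ points $x_n$ in $[0,1/2]$ are maximizers of the walk on disjoint stretches, each of length proportional to $n$. They are independent. By the discrete arcsine law, each takes any given value with probability $O(n^{-1/2})$. For any fixed facet, the probability that it is hit and $\mathcal E_n$ occurs is thus $O(n^{-k/4})$, uniformly over facets. A family of $n^b$ facets covers only $o(1)$ of the probability of $\mathcal E_n$, which is bounded away from zero. □

## 6 Remarks

**Spikes at $1/n$-facets and lifted facets.** The experiments in [4] show spikes at $k=n$ and at the values of $k$ for which $k+1$ divides $n+1$. The families singled out there become negligible as $n$ grows.

Every facet in the two families of $1/n$-facets of Aráoz et al. [3] has at least $n/4-1$ steps. By Theorem 3.3, these families together absorb a fraction at most $Ce^{-cn}$ of the shots.

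The lifted facets that repeat the lineality are $\xi_i=\lfloor i/d\rfloor/k$ with $n+1=d(k+1)$. Their measures are uniform on $\{1/(k+1),\dots,k/(k+1)\}$. Together with Lebesgue measure, these measures form a weakly closed set. Almost surely $\mu$ lies outside this set, because its atoms are irrational. By Theorem 3.2(a), the combined share of these facets tends to zero.

**Other distributions of shots.** The proofs of Theorems 3.1 and 3.2 need only that the $v_i$ are independent with a common continuous distribution of finite variance. The limits $p_k$ are the same for all such distributions.

**Questions left open.** We have not proved that the error in Theorem 3.1 can be removed, that is, that $\sum_kp_k=1$. By Section 5.3, this is equivalent to $\mu$ having finitely many atoms almost surely. Theorem 4.3 shows only that $\mu$ is carried by countably many. The experiments in [4] also suggest that $p_1>1/2$, which our lower bound does not reach.

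## 7 Conclusion

The concentration observed in the knapsack shooting experiment persists in high dimension. Each class of $1/k$-facets keeps a positive limiting share of the shots. Up to any prescribed error in total variation, a polynomial family of facets with bounded $k$ accounts for all but a prescribed fraction of the shots. With no error allowed, a subexponential family does so.
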